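# How Few Answers Suffice to Learn Circuits with Modular Gates?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Constant-depth circuits with AND, OR, NOT and $\mathrm{MOD}_p$ gates ($p$ prime) can be learned under the uniform distribution in quasi-polynomial time. The published algorithms use membership queries and need almost all of them to be answered correctly. We show that almost none need be answered at all. Our learner runs in quasi-polynomial time when only a fraction $2^{-\mathrm{polylog}(n)}$ of its queries is answered, which is the smallest rate possible. In addition, each answer may be persistently wrong with probability up to $1/2-1/\mathrm{polylog}(n)$, and the hypothesis still has error $2^{-\mathrm{polylog}(n)}$. The answered points may even form an arbitrary set of this density, in which case the target is learned on that set. Finally, we observe that two different moduli behave differently. A natural class of depth-two circuits is polynomially learnable from a perfect oracle but, under a cryptographic assumption, needs exponential time when two thirds of the answers are missing.

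## 1 Introduction

A learner that uses membership queries depends on a teacher who can label the instances it invents. Angluin and Slonim [2] proposed to measure this dependence with an incomplete oracle, which answers each new query with probability $q$ and stands by its decision afterwards. Monotone DNF formulas [8] and deterministic finite automata [9] remain polynomially learnable down to $q=1/\mathrm{poly}(n)$.

Simon [20] constructed a class at the other extreme, PARITY-ADDRESSING. Every address bit that the learner needs is a parity of many answers, so the oracle becomes worthless when a fraction $1/\mathrm{poly}(n)$ of the answers is missing.[^1] He asked for further classes with robust learners, and for vulnerable classes that are natural. We settle the position of a class that looks like a good candidate for vulnerability.

*Example 1.* Let $\mathrm{AC}^0[p]$ be the class of polynomial-size, constant-depth circuits with NOT gates and with AND, OR and $\mathrm{MOD}_p$ gates of unbounded fan-in, where $p$ is a fixed prime. Without the modular gates, such circuits are learnable in quasi-polynomial time from uniform random examples [15]. With them, queries appear to be indispensable, since $\mathrm{AC}^0[2]$ contains candidate weak pseudorandom functions of subexponential security [7].

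Carmosino, Impagliazzo, Kabanets and Kolokolova [10] found a quasi-polynomial learner with membership queries. For $p=2$, it works on large tables whose entries are parities of answers. This is the very mechanism that makes PARITY-ADDRESSING fragile. The agnostic version of their algorithm [11] has error $\mathrm{polylog}(n)$ times the fraction of wrong answers. If missing answers are replaced by guesses, this bound is void at every constant rate of omission. We know of no published quasi-polynomial learner that reaches error $1/n$ when one percent of the answers are missing, or when one percent are flipped at random.

It turns out that $\mathrm{AC}^0[p]$ is as robust against missing answers as a class can be. Section 2 fixes the model, and the results follow in three steps.

In Section 3, we predict the label of one point of a grid from sparse and unreliable answers at the other points, assuming that the labels are close to a polynomial of low degree. The prediction is a sum of votes, each decided by Gaussian elimination. Our bound on the error of each vote is paid for by the next vote, so that the bounds telescope.

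In Section 4, we prove the main result. *The class $\mathrm{AC}^0[p]$ can be learned to error $2^{-\mathrm{polylog}(n)}$ in quasi-polynomial time when each query is answered with probability $2^{-\mathrm{polylog}(n)}$ and each answer is wrong with probability at most $1/2-1/\mathrm{polylog}(n)$.* The queries are non-adaptive, and the probabilities may vary from point to point in an unknown way. At any asymptotically smaller answer rate, a quasi-polynomial learner receives no answer at all. This locates the phase transition, in the sense of [20], of $\mathrm{AC}^0[p]$.

In Section 5, we exhibit a natural vulnerable class, namely a $\mathrm{MOD}_3$ gate on top of parity gates. Unlike the main result, this complement is conditional.

Several ingredients come from earlier work. The use of Nisan–Wigderson designs [17] for learning is due to [10]. We rely on an inequality of Nie and Wang [16] on closures under low-degree polynomials, which Kopparty and Srinivasan [14] applied to the compression of $\mathrm{AC}^0[2]$ circuits. Spans of evaluation vectors were used in [1, 19] to decode Reed–Muller codes from random errors. There the transmitted word is exactly a polynomial and the channel treats all points alike. Our voting procedure needs neither property. For DNF formulas, persistent noise was handled by Fourier methods in [13].

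[^1]: Feldman and Shah [12] obtained a separation for arbitrary hypotheses under cryptographic assumptions.

## 2 The Learning Model

Let $f:\{0,1\}^n\to\{0,1\}$, $n\ge2$, be the target concept. An *unreliable membership oracle* is a random function $g:\{0,1\}^n\to\{0,1,*\}$ with independent values, where

$$\Pr[g(x)=f(x)]=r(x),\qquad \Pr[g(x)=1-f(x)]=w(x),$$

and "$*$" stands for a missing answer. The function $g$ is drawn once, so repeating a query is useless. The functions $r$ and $w$ are unknown to the learner and may depend on $f$.

**Definition 1.** Let $0<\gamma\le1$. The oracle is *$\gamma$-reliable* if $w(x)\le(1-\gamma)r(x)$ for all $x$. The *weighted error* of a hypothesis $h$ is

$$\mathrm{err}_r(h)=2^{-n}\sum_{x:\,h(x)\ne f(x)}r(x).$$

The definition covers the following oracles.

**Random omissions.** The oracle of [2, 20] has $r\equiv q$ and $w\equiv0$. It is 1-reliable, and the ordinary error of $h$ is $\mathrm{err}_r(h)/q$.

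**Omissions and noise.** Suppose that each point is answered with probability at least $q$, and that an answer is wrong with probability at most $\eta<1/2$. The oracle is $(1-2\eta)$-reliable, and the ordinary error is at most $2\,\mathrm{err}_r(h)/q$.

**A region of competence.** Suppose that the oracle answers exactly on an arbitrary set of density $q$, again with noise at most $\eta$. Then $h$ errs on at most a fraction $2\,\mathrm{err}_r(h)/q$ of this set. In general nothing can be learned outside it.

Hypotheses are arbitrary circuits.[^2] The prime $p$ and the circuit depth are fixed, and constants in $O(\cdot)$ may depend on them. We use only one property of $\mathrm{AC}^0[p]$.

**Lemma 1 (Razborov [18], Smolensky [21]).** *If $f$ has a circuit of size $s$ and depth $t$ with AND, OR, NOT and $\mathrm{MOD}_p$ gates, and $0<\delta\le1/2$, then some polynomial over $\mathbb F_p$ of degree $O(\log^t(s/\delta))$ differs from $f$ on at most a fraction $\delta$ of $\{0,1\}^n$.*

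[^2]: As in [10], we ask for approximation under the uniform distribution. Exact learning in quasi-polynomial time is not known even for DNF formulas and perfect oracles. Equivalence queries return in Section 5.

## 3 Coping with Many Missing Answers

In this section the domain is a grid $U=F^k$, where $F$ is a field with $Q$ elements. We put $L=Q^k$ and allow running time polynomial in $L$. We write $A-u$ for $A\setminus\{u\}$, and $z_+$ for $\max\{z,0\}$. For $a:U\to[0,1]$, a set is *$a$-random* if it contains each point $v$ independently with probability $a(v)$.

### 3.1 Closures

The *degree-$D$ closure* $\mathrm{cl}_D(A)$ of $A\subseteq U$ is the set of common zeros of all polynomials of degree at most $D$ that vanish on $A$.

Let $V(D)$ be the number of monomials with total degree at most $D$ and individual degrees below $Q$. Let $\mathrm{ev}(u)\in F^{V(D)}$ list their values at $u$. Then $u\in\mathrm{cl}_D(A)$ if and only if $\mathrm{ev}(u)$ lies in the span of $\mathrm{ev}(A)$. In particular, the closure is monotone in $A$, and membership can be tested in time $\mathrm{poly}(L)$.

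**Lemma 2 (Nie and Wang [16]).** *For all $A\subseteq U$ and $D\ge0$, we have $|\mathrm{cl}_D(A)|\le|A|\cdot L/V(D)$.*

We need three further facts. The first removes a level set of a polynomial at the price of its degree. The second says that large random sets have large closures. The third says that a few extra random points do nearly all that a small arbitrary set can do.

**Lemma 3.**

1. *Let $B$ be a polynomial of degree at most $e\le D$ with $B(u)\ne0$. If $u\in\mathrm{cl}_D(A)$, then $u\in\mathrm{cl}_{D-e}(\{v\in A:B(v)\ne0\})$.*
2. *If $A$ is $a$-random, then $\sum_u a(u)\Pr[u\notin\mathrm{cl}_D(A-u)]\le V(D)$.*
3. *Let $A$ be $a$-random with $a\le1/2$, let $A'$ be $a'$-random and independent of $A$, and let $Z\subseteq U$ be fixed. Then*
$$\sum_u a'(u)\Pr\big[u\in\mathrm{cl}_D((A-u)\cup Z)\ \text{ and }\ u\notin\mathrm{cl}_D((A\cup A')-u)\big]\le2|Z|.$$

*Proof.* 1. Let $H$ have degree at most $D-e$ and vanish on $\{v\in A:B(v)\neq0\}$. Then $HB$ has degree at most $D$ and vanishes on $A$. Hence $H(u)B(u)=0$, and so $H(u)=0$.

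2\. The event $u\notin\mathrm{cl}_D(A-u)$ is independent of the event $u\in A$. The sum is therefore the expected number of points of $A$ whose vector lies outside the span of the vectors of the other points of $A$. These vectors are linearly independent, so there are at most $V(D)$ of them.

3\. Call the displayed event $E_u$. It is independent of the event $u\in A'\setminus A$, which has probability at least $a'(u)/2$. The sum is thus at most $2E[|K|]$, where $K$ is the set of all $u\in A'\setminus A$ for which $E_u$ holds.

For $u\in K$, the vector $\mathrm{ev}(u)$ lies in the span of $\mathrm{ev}(A\cup Z)$ but not in the span of $\mathrm{ev}(A\cup(K-u))$. So the vectors of $K$ are linearly independent in the quotient of $\mathrm{span}\,\mathrm{ev}(A\cup Z)$ by $\mathrm{span}\,\mathrm{ev}(A)$. This quotient has dimension at most $|Z|$. •

### 3.2 The Choice of Degrees

Given an integer $d\ge1$ and numbers $0<\gamma\le1$ and $0<\varepsilon\le1/2$, we set

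$$\ell=\lceil72\ln(11/\varepsilon)\rceil,\qquad \kappa=\lceil8/\gamma\rceil,\qquad W=\kappa\ell,\qquad k=144\,d^2\kappa^2\ell. \tag{1}$$

For $i=0,\dots,W$, we define a degree and a sampling rate:

$$D_i=(Q-1)\Big(\frac k2-d(W+i)\Big),\qquad \lambda_i=\frac12\Big(1-\frac\gamma2\Big)^i.$$

The $D_i$ are positive integers that decrease in steps of $d(Q-1)$, and $\lambda_W\le e^{-4\ell}/2$. The next lemma shows that $V(D_i)/L$ starts far below $\lambda_i$ and ends far above it.

**Lemma 4.** $V(D_0)\le e^{-\ell/72}L$ *and* $V(D_W)\ge e^{-3\ell}L$.

*Proof.* Let $e_1,\dots,e_k$ be independent and uniform in $\{0,\dots,Q-1\}$, and put $Y_j=e_j/(Q-1)-1/2$. Then

$$V(D_i)/L=\Pr[Y_1+\dots+Y_k\le-d(W+i)].$$

For $i=0$, Hoeffding's inequality gives the bound $\exp(-2d^2W^2/k)=e^{-\ell/72}$.

For $i=W$, split the variables into $\ell$ blocks of size $N=(12d\kappa)^2$, and let $Y$ be the sum over one block. Each $Y_j$ is symmetric, is bounded by $1/2$ in absolute value, and has variance $\sigma^2=(Q+1)/(12(Q-1))\ge1/12$. Thus $E[Y_j^4]\le\sigma^2/4\le3\sigma^4$, and consequently $E[Y^4]\le3N^2\sigma^4$. The Paley–Zygmund inequality yields

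$$\Pr[Y^2\ge N/36]\ \ge\ \Pr\big[Y^2\ge E[Y^2]/3\big]\ \ge\ \frac49\cdot\frac13 .$$

By symmetry, $\Pr[Y\le-2d\kappa]\ge2/27>e^{-3}$. If this event occurs in all $\ell$ blocks, the total sum is at most $-2dW$. •

### 3.3 The Voting Procedure

Let $f:U\to\{0,1\}$, and let $g$ be a $\gamma$-reliable oracle for $f$ on $U$, with probabilities $r$ and $w$. For $0\le i<W$, let $S_i$ be a $\lambda_i$-random set. These sets are independent of each other and of $g$.

```
procedure vote(u)
begin
  z ← 0;
  for i = 0,...,W−1 and b = 0,1
  do T ← {v ∈ S_i − u : g(v) = b};
     if u lies in the degree-D_i closure of T
        then z ← z + (2b − 1)
     fi
  od;
  return z
end
```

The procedure never looks at $g(u)$, and its result lies in $[-W,W]$. We define the *margin* of $u$ as

$$\mu(u)=(2f(u)-1)\cdot E[\mathtt{vote}(u)],$$

where the expectation is over $g$ and the sets $S_i$.

**Theorem 1.** *Suppose that $f$ agrees outside a set $Z\subseteq U$ with a polynomial $P$ over $F$ of degree at most $d(Q-1)$. Then*

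$$\frac1L\sum_{u\in U}r(u)\,(1-\mu(u))_+\ \le\ 5e^{-\ell/72}+\frac{10W}{\gamma}\cdot\frac{|Z|}{L}.$$

*Proof.* Write $T_{i,b}=\{v\in S_i:g(v)=b\}$ and $U_y=\{v\notin Z:f(v)=y\}$. Fix $y\in\{0,1\}$. Let $r_y$ equal $r$ on $U_y$ and $0$ elsewhere. For $0\le i\le W$ and $u\in U_y$, put

$$G_i(u)=\Pr[u\in\mathrm{cl}_{D_i}(A_i-u)],\qquad\text{where $A_i$ is $\lambda_ir_y$-random.}$$

We compare the two votes of round $i$ at a point $u\in U_y$ with $G_i(u)$ and $G_{i+1}(u)$.

*The correct vote.* The set $T_{i,y}\cap U_y$ is $\lambda_ir_y$-random. Hence

$$\Pr[u\in\mathrm{cl}_{D_i}(T_{i,y}-u)]\ge G_i(u). \tag{2}$$

*The wrong vote.* The polynomial $P-(1-y)$ vanishes on $U_{1-y}$ but not at $u$. By Lemma 3.1, the event $u\in\mathrm{cl}_{D_i}(T_{i,1-y}-u)$ implies

$$u\in\mathrm{cl}_{D_{i+1}}\big(((T_{i,1-y}\cap U_y)-u)\cup Z_i\big),\qquad\text{where } Z_i=S_i\cap Z.$$

The set $T_{i,1-y}\cap U_y$ is independent of $Z_i$. It contains each $v\in U_y$ independently with probability $\lambda_iw(v)\le(1-\gamma)\lambda_ir(v)$. The last event therefore becomes only more likely if we replace this set by a $(1-\gamma)\lambda_ir_y$-random set $A$ that is independent of $Z_i$.

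Let $A'$ be a further independent set that is $(\gamma/2)\lambda_ir_y$-random. The union $A\cup A'$ contains each $v$ independently with probability at most $\lambda_{i+1}r_y(v)$. So $u$ lies in $\mathrm{cl}_{D_{i+1}}((A\cup A')-u)$ with probability at most $G_{i+1}(u)$. We obtain

$$\Pr[u\in\mathrm{cl}_{D_i}(T_{i,1-y}-u)]\le G_{i+1}(u)+\zeta_i(u), \tag{3}$$

where

$$\zeta_i(u)=\Pr\big[u\in\mathrm{cl}_{D_{i+1}}((A-u)\cup Z_i)\ \text{ and }\ u\notin\mathrm{cl}_{D_{i+1}}((A\cup A')-u)\big].$$

Apply Lemma 3.3 for each value of $Z_i$ and take expectations. Since $E[|Z_i|]=\lambda_i|Z|$, the sampling rate cancels, and

$$\sum_{u\in U_y}r(u)\zeta_i(u)\le\frac{4|Z|}{\gamma}. \tag{4}$$

*The sum of the votes.* Subtract (3) from (2) and sum over $i=0,\dots,W-1$. The terms $G_i$ telescope to give $\mu(u)\ge G_0(u)-G_W(u)-\sum_i\zeta_i(u)$. Therefore

$$(1-\mu(u))_+\le(1-G_0(u))+G_W(u)+\sum_{i<W}\zeta_i(u).$$

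For the first term, Lemmas 3.2 and 4 give

$$\sum_{u\in U_y}r(u)(1-G_0(u))\le V(D_0)/\lambda_0\le2e^{-\ell/72}L.$$

For the second term, Lemmas 2 and 4 give

$$\sum_{u\in U_y}r(u)G_W(u)\le E\big[|\mathrm{cl}_{D_W}(A_W)|\big]\le\lambda_WL\cdot e^{3\ell}\le e^{-\ell}L/2.$$

By (4), the third term contributes at most $4W|Z|/\gamma$.

Finally, add these bounds for $y=0$ and $y=1$, and charge $W+1$ for each point of $Z$. The total is at most

$$\big(4e^{-\ell/72}+e^{-\ell}\big)L+\big(8W/\gamma+W+1\big)|Z|,$$

which proves the theorem. •

Note that the argument used no lower bound on $r$ and no structure of the set on which $r$ is positive.

## 4 The Learning of $\mathrm{AC}^0[p]$ Revisited

We return to the Boolean cube. The following theorem applies to every target that is close to a low-degree polynomial.

**Theorem 2.** *Given $n,d,\gamma$ and $\varepsilon$, the algorithm CIRCUIT-LEARNER (described below) makes non-adaptive queries and outputs a circuit $h$, within time*

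$$T=n^{O(d^2\gamma^{-2}\log(1/\varepsilon))}.$$

*If the oracle is $\gamma$-reliable, and $f$ differs on at most a fraction $\delta$ of the inputs from a polynomial of degree at most $d$ over $\mathbb F_p$, then*

$$E[\mathrm{err}_r(h)]\le\varepsilon+\frac{20W\delta}{\gamma}+\frac{T}{2^n}.$$

*Here $W=O(\gamma^{-1}\log(1/\varepsilon))$ is as in (1), and the expectation is over the oracle and the coins of the learner.*

We first describe how the grid is mapped into the cube. Let $Q$ be the least power of $p$ with $Q\ge n$, and fix distinct elements $a_1,\dots,a_n$ of $F$. We read a point $v\in U=F^k$ as the coefficient vector of a univariate polynomial of degree less than $k$. Two distinct points $u,v$ then satisfy $u(a_j)=v(a_j)$ for fewer than $k$ indices $j$. This is the design of Nisan and Wigderson [17].

A *seed* $R$ consists of $n$ tables $R_j:F\to\{0,1\}$. It defines the map

$$\varphi_R:U\to\{0,1\}^n,\qquad \varphi_R(v)=\big(R_1(v(a_1)),\dots,R_n(v(a_n))\big).$$

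Given an *anchor* $u\in U$ and an input $x$, let $R[x]$ be the seed obtained by overwriting the entry $R_j(u(a_j))$ with $x_j$ for every $j$. Then $\varphi_{R[x]}(u)=x$.

An *experiment* consists of a uniformly random seed, a uniformly random anchor, and sets $S_0,\dots,S_{W-1}$ as in Section 3.3, all independent. The learner uses $J=8W^2\ell$ independent experiments.

```
algorithm CIRCUIT-LEARNER
begin
  repeat J times
  do draw and store an experiment (R, u, S_0,...,S_{W−1});
     for each v ∈ U − u
     do query every point that agrees with φ_R(v) outside
          the coordinates {j : v(a_j) = u(a_j)};
        store the answers
     od
  od;
  output the function h
end

function h(x)
begin
  for each stored experiment (R, u, S_0,...,S_{W−1})
  do run vote(u), taking as the answer at v ≠ u
       the stored answer at φ_{R[x]}(v)
  od;
  if the J results have a positive sum then return 1 else return 0 fi
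end
```

*Proof of Theorem 2.* We make six observations.

1. For $v\ne u$, the point $\varphi_{R[x]}(v)$ agrees with $\varphi_R(v)$ outside the coordinates $j$ with $v(a_j)=u(a_j)$. So every answer that $h$ may need has been stored, and $h$ makes no queries. The learner makes at most $JL2^k$ queries, and an evaluation of $h$ consists of $2JW$ closure tests. Since $L\le(pn)^k$ and $k=O(d^2\gamma^{-2}\log(1/\varepsilon))$, the time bound follows. We choose $T$ large enough that also $T\ge(JL)^22^k$.

2. Fix $x$ and the anchors, and consider the points $\varphi_{R[x]}(v)$, $v\ne u$, of all experiments. We claim that any two of them coincide with probability at most $2^{k-n}$.

   Suppose first that they come from $v\ne v'$ in one experiment. Then more than $n-k$ tables are read at two different entries, at least one of which was not overwritten. Each such table gives equal bits with probability $1/2$, independently of the others. Suppose next that they come from different experiments. Then more than $n-k$ coordinates of the first point are uniform and independent of the second point. This proves the claim. All the points are therefore distinct except with probability $(JL)^22^{k-n}\le T/2^n$.

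3. When the points are distinct, their answers are independent. For each $x$, at a cost of $T/2^n$ in probability, we may thus pass to an *ideal process*. In it, every experiment draws a fresh answer for every $v\neq u$, distributed like $g(\varphi_{R[x]}(v))$.

4. Let $P$ be the polynomial that approximates $f$, and fix a seed $R$. Each table $R_j$ is a polynomial of degree at most $Q-1$, and $v\mapsto v(a_j)$ is linear. Hence $P\circ\varphi_R$ has degree at most $d(Q-1)$. It agrees with $f\circ\varphi_R$ outside the set $Z_R=\{v:P(\varphi_R(v))\ne f(\varphi_R(v))\}$.

   The fresh answers form a $\gamma$-reliable oracle for $f\circ\varphi_R$, with probabilities $r\circ\varphi_R$ and $w\circ\varphi_R$. So Theorem 1 applies. Let $\mu_R$ denote the margins. For a random seed, every $\varphi_R(v)$ is uniform, and therefore $E[|Z_R|]\le\delta L$. It follows that
   $$E_{R,u}\big[r(\varphi_R(u))\,(1-\mu_R(u))_+\big]\le5e^{-\ell/72}+10W\delta/\gamma. \tag{5}$$

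5. Put $M(x)=E_{R,u}[\mu_{R[x]}(u)]$. If $x$ is uniform, then $(R[x],u)$ is a uniformly random pair of a seed and an anchor, and $x=\varphi_{R[x]}(u)$. The function $z\mapsto(1-z)_+$ is convex, so (5) implies
   $$E_x\big[r(x)(1-M(x))_+\big]\le5e^{-\ell/72}+10W\delta/\gamma.$$
   The inputs with $M(x)<1/2$ thus contribute at most $10e^{-\ell/72}+20W\delta/\gamma$ to the weighted error.

6. Let $M(x)\ge1/2$. In the ideal process, the $J$ results multiplied by $2f(x)-1$ are independent, lie in $[-W,W]$, and have mean $M(x)$. By Hoeffding's inequality, $h(x)\ne f(x)$ has probability at most $\exp(-J/(8W^2))=e^{-\ell}$.

Together these give

$$E[\mathrm{err}_r(h)]\le11e^{-\ell/72}+20W\delta/\gamma+T/2^n,$$

and $11e^{-\ell/72}\le\varepsilon$ by the choice of $\ell$. •

We arrive at the main result.

**Theorem 3.** *Let $p$ be a prime and $t$ a constant. Circuits of size $s$ and depth $t$ with AND, OR, NOT and $\mathrm{MOD}_p$ gates can be learned from non-adaptive queries to any $\gamma$-reliable oracle in time*

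$$T=\exp\Big(O\big(\gamma^{-2}\cdot\log^{2t+1}(s/(\varepsilon\gamma))\cdot\log n\big)\Big),$$

*with expected weighted error at most $\varepsilon+T/2^n$.*

*Proof.* Apply Theorem 2 with $\varepsilon/2$ in place of $\varepsilon$ and with $\delta=\varepsilon\gamma/(40W)$. This is legitimate because $W$ does not depend on $d$. By Lemma 1, we may take $d=O(\log^t(s/(\varepsilon\gamma)))$. •

The answer rate enters only through $\varepsilon$, and hence only through its logarithm.

**Corollary 1.** *Let $c\ge1$ be a constant, let $q,\varepsilon\ge2^{-\log^cn}$, and let $\eta\le1/2-\log^{-c}n$. There is a quasi-polynomial learner for $\mathrm{AC}^0[p]$ with the following guarantees, each of which holds with probability at least $1-\varepsilon$ for all sufficiently large $n$.*

1. *If each point is answered with probability at least $q$, and each answer is wrong with probability at most $\eta$, then the hypothesis errs on at most a fraction $\varepsilon$ of $\{0,1\}^n$.*
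2. *If the answered points form an arbitrary fixed set of density at least $q$, and each answer is wrong with probability at most $\eta$, then the hypothesis errs on at most a fraction $\varepsilon$ of that set.*

*Proof.* Use Theorem 3 with $\gamma=2\log^{-c}n$ and accuracy $\varepsilon^2q/4$. Then $T$ is quasi-polynomial, so the expected weighted error is at most $\varepsilon^2q/2$ for large $n$. By Markov's inequality, $\mathrm{err}_r(h)\le\varepsilon q/2$ with probability at least $1-\varepsilon$. Both claims now follow from the remarks after Definition 1. •

The range of $q$ cannot be enlarged. If each query is answered with probability $q$, a learner that makes $T$ queries sees any answer with probability at most $qT$. Thus $\mathrm{AC}^0[p]$ is learnable in quasi-polynomial time from the oracle of Angluin and Slonim *if and only if* $1/q$ is quasi-polynomially bounded.

## 5 Inherent Vulnerability with Two Moduli

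One may now suspect that every natural class is robust. Bisht, Bshouty and Khoury [4] proved a statement of this kind for polynomially many adversarial omissions: they do no harm to a learnable class that is closed under fixing variables. We give evidence that random omissions are different.

The class PARITY-SUM$_{n,m}$ contains, for each function

$$e(x)=\sum_{j=1}^mc_j\,(-1)^{\langle k_j,x\rangle}\in\mathbb F_3\qquad(c_j\in\mathbb F_3,\ k_j\in\{0,1\}^n), \tag{6}$$

the concept that maps $x$ to 1 if and only if $e(x)=0$. Since $(-1)^b=1+b$ in $\mathbb F_3$ for $b\in\{0,1\}$, such a concept is a $\mathrm{MOD}_3$ gate on top of parity gates. The class is closed under fixing variables.

The concept equals $1-e^2$, which is a sum of at most $m^2+1$ products of univariate functions. Such sums are exactly learnable in time $\mathrm{poly}(n,m)$ from equivalence queries and perfect membership queries, with multiplicity automata as hypotheses [3].

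The *quasi-abelian syndrome decoding problem* [5] over $\mathbb F_3[\mathbb Z_2^n]$ reads as follows in Fourier coordinates. Let $a,b:\{0,1\}^n\to\mathbb F_3$ be uniformly random functions, and let $e,e'$ be independent random functions of the form (6). One has to distinguish the pair of tables $(a,\,ae'+e)$ from the pair $(a,b)$, where the product is pointwise. The assumption we need is that, for some polynomial $m=m(n)$, no algorithm does so with constant advantage in time $2^{O(n)}$.[^3]

[^3]: Bouillaguet, Delaplace, Hamdad and Vergnaud [6] observed that the zeros of $a$ reveal values of $e$ at random points, and used this to break several concrete parameter sets. Theorem 4 applies their observation to learning.

**Theorem 4.** *Under this assumption, no algorithm exactly learns PARITY-SUM$_{n,m}$ in time $2^{n/4}$ with probability $2/3$, using equivalence queries with arbitrary circuits and an incomplete membership oracle with $q=1/3$.*

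*Proof.* Suppose there is such a learner. We may assume that it ends with an equivalence query on its final hypothesis.

Consider the following game for the target given by $e$. Upon an equivalence query $h$, draw up to $n^2$ uniformly random points, keep each with probability $1/3$, and return the first kept point on which $h$ errs. If there is none, stop and *accept*. A correct hypothesis leads to acceptance, so the game accepts with probability at least $2/3$.

Given tables $(a,b)$, we simulate the game as follows. A point $x$ is answered, or kept, if $a(x)=0$. Its label is 1 if and only if $b(x)=0$. There is one exception: for a first membership query at a point already returned as a counterexample, a fresh coin decides whether to reveal its known label. The simulation takes time $2^{O(n)}$.

Let $b=ae'+e$. All labels are then correct. The simulation can be coupled with the game until a drawn point repeats a point drawn or queried earlier, or the learner queries a drawn point that was not returned. In the game, a draw fails to be returned with probability at least $2/3$. Given the learner's view, such a draw therefore takes any particular value with probability at most $\frac32\,2^{-n}$. Only $O(n^22^{n/4})$ points occur, so the coupling fails with probability $o(1)$. The simulation accepts with probability at least $2/3-o(1)$.

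Now let $b$ be uniform. With probability $1-o(1)$, all drawn points are new. Each new point is kept and disagrees with $h$ with probability at least $1/9$. So the simulation accepts with probability at most $O(2^{n/4})\cdot(8/9)^{n^2}+o(1)=o(1)$. This contradicts the assumption. •

## 6 Open Problems

Theorem 3 is quasi-polynomial in the inverse answer rate but exponential in $1/\gamma^2$. We do not know whether noise of rate $1/2-1/\mathrm{poly}(n)$ can be tolerated in quasi-polynomial time. Nor do we know what can be learned from a teacher who chooses the omissions after seeing all the queries.

Theorem 4 rests on a recent assumption and needs two thirds of the answers to be missing. It remains open whether a natural class can be shown to fail, with arbitrary hypotheses, at an omission rate of $1/\mathrm{poly}(n)$ under a classical assumption.
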